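# Optimal Regret Exponents for Optimistic Optimization of Multi-Index Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

An expensive black-box objective with $d$ inputs may vary only along an unknown $m$-dimensional subspace. For such multi-index functions on a box, Sunkara and Tripathy give a simple regret bound of $\tilde O(n^{-\beta/\eta})$ after $n$ evaluations, where $\eta$ is the near-optimality dimension of the default partition and $\beta=1+\frac{d-m}{2m-1}$. We determine the optimal exponent. If the maximizer is interior, the rate is $\tilde\Theta(n^{-1/(\eta-\eta_0)})$ for an explicit $\eta_0>0$, and the regret is exponentially small when $\eta=\eta_0$. For Lipschitz functions we obtain $O(n^{-1/m})$ in place of $\tilde O(n^{-\beta/d})$. When the maximizer may lie on or near the boundary, the optimal exponent has three regimes, and the rate $n^{-\beta/\eta}$ is not always attainable. One deterministic algorithm achieves all these rates. It stays inside the box, knows only $n$ and $d$, and never estimates the subspace. The matching lower bounds hold for randomized algorithms that know the subspace. We also find the optimal exponent under noise.

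## 1 INTRODUCTION AND MOTIVATION

Optimistic optimization methods maximize a black-box function by refining the most promising cells of a hierarchical partition (Munos, 2011; Bubeck et al., 2011; Grill et al., 2015). Their cost is governed by the near-optimality dimension $\eta$, which measures how fast the number of nearly optimal cells grows with depth. SequOOL (Bartlett et al., 2019) has regret $\tilde O(n^{-1/\eta})$.

For a multi-index function $f(x)=g(Ax)$ with $A\in\mathbb R^{m\times d}$, many of these cells are redundant, since $f$ is constant along $\ker A$. Sunkara and Tripathy (2025) estimate $A$ and run SequOOL on the estimated subspace. Their main result, Theorem 4.8, divides $\eta$ by $\beta=1+\frac{d-m}{2m-1}$. It needs a subspace estimate with controlled error, and the search region can extend outside the domain.

We show that for an interior maximizer the whole contribution of $\ker A$ can be subtracted from $\eta$. This contribution is $\eta_0=(d-m)/s$, where $s$ is the smoothness exponent at the maximizer. Near the boundary less can be subtracted, and we determine how much. Our contributions are as follows.

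- We give a deterministic algorithm with regret $\tilde O(n^{-s/\psi})$, where $\psi$ is the explicit dimension in (3). Its constants do not depend on $A$ (Theorem 4.5).
- We prove a matching lower bound whenever $\psi>0$ (Theorem 4.6). It also shows that the bound $\tilde O(n^{-\beta/\eta})$ requires an additional hypothesis.
- We obtain the optimal exponent for noisy evaluations, a case that Sunkara and Tripathy leave for future work (Theorem 4.7).
- For maximizers near the center of the box, a randomized variant has a constant polynomial in $d$ for fixed $m$ (Theorem 4.8). The earlier constant contains $3^dd^{d-m}$.

| Setting | Bartlett et al. | Sunkara and Tripathy | This paper |
|---|---|---|---|
| Lipschitz $g$ | $n^{-1/d}$ | $n^{-\beta/d}$ | $n^{-1/m}$ |
| Interior maximizer, $\eta>\eta_0$ | $n^{-1/\eta}$ | $n^{-\beta/\eta}$ | $n^{-1/(\eta-\eta_0)}$ |
| Interior maximizer, $\eta=\eta_0$ | $n^{-1/\eta}$ | $n^{-\beta/\eta}$ | $e^{-\Omega(n)}$ |
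| Any maximizer, $\psi>0$ | $n^{-1/\eta}$ | $n^{-\beta/\eta}$ (see Section 4.2) | $n^{-s/\psi}$ |
| Noisy evaluations, $\psi>0$ | $n^{-1/(2+\eta)}$ | not treated | $n^{-s/(2s+\psi)}$ |

*Table 1. Simple regret, omitting logarithmic factors. Every polynomial rate in the last column is minimax optimal.*

**Related works.** The idea that a search subspace need not be aligned with $A$ comes from REMBO (Wang et al., 2016). RESOO (Qian and Yu, 2016) combines it with optimistic optimization and obtains regret governed by the effective dimension. These methods need an upper bound on $m$, and their embedded points can leave the box, where $\eta$ gives no control on $f$.

Cartis et al. (2023) keep random embeddings feasible. They prove convergence when the set of maximizers has full dimension $d-m$, counting solved subproblems rather than evaluations. Their success probability is shown to be algebraic in $d$ for coordinate-aligned $A$. Theorem 4.8 covers arbitrary $A$, using axis-parallel slices of the kind that Tran-The et al. (2020) use in Bayesian optimization. With noise, Tyagi et al. (2013) obtain the $m$-dimensional Lipschitz bandit rate on a ball, assuming a twice differentiable $g$ with nondegenerate gradients. To our knowledge, the optimal dependence on $\eta$ and the effect of the boundary on it have not been determined before.

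Several of our tools are borrowed. The ranking argument in Lemma 4.1 and the repeat-and-validate treatment of noise follow Bartlett et al. (2019). The maximum-volume basis in Lemma 4.2 is a barycentric spanner (Awerbuch and Kleinberg, 2008). Lemma 4.4 uses a known property of minimum $\ell_\infty$-norm solutions of linear systems (see Studer et al., 2014). The lower bound uses the standard hidden-bump argument (see Bubeck et al., 2011), with bumps placed to fit the boundary geometry.

## 2 PROBLEM SETUP & FREEZING SCHEMES

Let $\mathcal X=[-1,1]^d$ and $f(x)=g(Ax)$, where $g$ is continuous, $AA^\top=I_m$ and $1\le m<d$. An algorithm evaluates $f$ at $n$ adaptively chosen points of $\mathcal X$ and returns $\hat x\in\mathcal X$. Its simple regret is $r_n=f^*-f(\hat x)$, where $f^*=\max_{\mathcal X}f$.

The default partition $\mathcal P$ trisects the coordinates in cyclic order. We take its cells to be closed. At depth $h$, coordinate $i$ has been trisected $k_i(h)=\lfloor (h+d-i)/d\rfloor$ times, so
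$$\sum_i k_i(h)=h,\qquad |k_i(h)-h/d|<1. \tag{1}$$
After $k$ trisections, the intervals have length $\Delta_k=2\cdot3^{-k}$. We call them level-$k$ intervals. Their endpoints form the grid $G_k=\{-1,-1+\Delta_k,\dots,1\}$.

We use the assumptions of Bartlett et al. (2019) and Sunkara and Tripathy (2025).

**Assumption 2.1.** There are $\nu>0$, $\rho\in(0,1)$, a maximizer $x^*$ and nested depth-$h$ cells $\mathcal P_h^*\ni x^*$ such that $f\ge f^*-\nu\rho^h$ on $\mathcal P_h^*$ for all $h\ge0$.

**Assumption 2.2.** Let $E_h=\{x\in\mathcal X:f(x)\ge f^*-3\nu\rho^h\}$, and let $N_h$ be the number of depth-$h$ cells meeting $E_h$. For some $C\ge1$ and $\eta\ge0$, we have $N_h\le C\rho^{-\eta h}$ for all $h\ge0$.

The least such $\eta$ is the near-optimality dimension. Put
$$s=d\log_3(1/\rho),\qquad D=s\eta,\qquad \epsilon_k=\nu\rho^{kd}=\nu3^{-sk}.$$
Then $N_h\le C3^{Dh/d}$. There are only $3^h$ cells at depth $h$, so we may assume $D\le d$. Every Lipschitz $g$ satisfies both assumptions with $s=1$ and $D=d$.

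The *optimal fiber* and its *margin* are
$$\Phi=\{x\in\mathcal X:Ax=Ax^*\},\qquad \tau=1-\min_{x\in\Phi}\|x\|_\infty .$$
We write $A_i$ for column $i$ of $A$, and $A_J$ for the columns indexed by $J$.

**Definition 2.3.** Let $0\le j\le d-m$ and $0<\delta\le1$. The function has *$(j,\delta)$-slack* if there are $x^\circ\in\Phi$ and $J\subseteq[d]$ such that $|x_i^\circ|\le1-\delta$ for $i\in J$ and $|J|-\operatorname{rank}A_J\ge j$.

This is not an extra restriction, since every function has $(0,1)$-slack with $J=\emptyset$. If $\|x^*\|_\infty\le1-\delta$, then $J=[d]$ gives $j=d-m$. In general, a point in the relative interior of $\Phi$ gives $j=\dim\Phi$ for some $\delta>0$.

Let $\mathcal F$ be the class of multi-index functions satisfying Assumptions 2.1 and 2.2 and Definition 2.3 with given $d,m,\nu,\rho,\eta,C,j,\delta$. Define
$$q=d-m-j,\qquad \theta=\frac{d-D}{q+1},\qquad\text{so that}\quad D-j=m-1+(q+1)(1-\theta). \tag{2}$$
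The dimension that governs $\mathcal F$ is
$$
\psi=\begin{cases}
D-j & \text{(I) if } D-j\le m-1\text{ or }j=d-m,\\
m-1 & \text{(II) if (I) fails and } D<d-m,\\
m-\theta & \text{(III) if (I) fails and } D\ge d-m.
\end{cases}\tag{3}
$$

Our algorithm searches grids in which some coordinates stop being refined.

**Definition 2.4.** A *scheme* $\Gamma$ consists of nonempty finite sets $\Gamma_{i,0}\subseteq\Gamma_{i,1}\subseteq\dots\subseteq[-1,1]$ for each $i\in[d]$.

- Its *nodes* at depth $h$ are the points of $\Gamma_h=\prod_i\Gamma_{i,k_i(h)}$.
- The *children* of $p\in\Gamma_h$ are the points of $\Gamma_{h+1}$ that agree with $p$ outside coordinate $i=(h\bmod d)+1$ and differ from it there by at most $\Delta_{k_i(h)}$.
- The scheme *tracks* $x$ if, for all $i$ and $k$, every closed real interval of length $\Delta_k$ containing $x_i$ meets $\Gamma_{i,k}$.

**Definition 2.5.** Let $\mathcal L=\{l\in\mathbb N:3^l\ge8d\}\cup\{\infty\}$ and $\Delta_\infty=0$. Given levels $\ell\in\mathcal L^d$ and a set $T\subseteq[d]$, put $b_i=d\Delta_{\ell_i}\le1/4$. The *freezing scheme* $\Gamma(\ell,T)$ is defined by
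$$
\Gamma_{i,k}=\begin{cases}G_{\min\{k,\ell_i\}}, & i\in T,\\ G_k\text{ with each point clipped to }[-1+b_i,\,1-b_i], & i\notin T.\end{cases}
$$

A freezing scheme has $2^d$ nodes at depth zero. A node has at most nine children, namely seven grid points and two clipped values.

**Example 2.6.** Let $f(x)=-\|A(x-x^*)\|_2^2$ with $x^*$ interior, and take $s=2$. The set $E_h$ lies within $O(3^{-h/d})$ of an affine subspace of dimension $d-m$. Hence $D=j=d-m$ and $\psi=0$. The earlier bound is $\tilde O(n^{-2\beta/(d-m)})$, while Theorem 4.5 gives $e^{-\Omega(n)}$.

## 3 PROPOSED ALGORITHMS

We combine two routines. The first handles fibers that have room to move inside the box.

**Algorithm 1: beam search on a scheme $\Gamma$ with widths $w_0,w_1,\dots$**

Start with $\mathcal B_0=\Gamma_0$. For $h=0,1,\dots$:

1. Evaluate every node of $\mathcal B_h$.
2. Keep the $w_h$ nodes with the largest observed values, or all nodes if there are fewer.
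3. Let $\mathcal B_{h+1}$ be the set of their children.

**Sweeping inward from the boundary.** The second routine handles fibers with small margin. For $m'\in[d]$ and $k\ge0$, $\mathrm{Sweep}(m',k)$ runs through the rounds $\mu=1,1-\Delta_k,\dots,\Delta_k/2$. In round $\mu$, it evaluates every $p\in G_k^d$ that has at least $d-m'+1$ coordinates with $|p_i|\in[\mu,\mu+2\Delta_k]$.

**Sharing the budget.** Let $\omega(a)=1/((a+1)(a+2))$ for integers $a\ge0$, and let $\omega(\infty)=1/2$. These weights sum to at most one over $\mathbb N_0$, and also over $\mathcal L$.

**Algorithm 2: freeze and sweep, with inputs $n$ and $d$**

Run each routine below, stopping a routine with share $\alpha$ after $\lfloor\alpha n\rfloor$ evaluations.

1. For all $J,T\subseteq[d]$, $l,l'\in\mathcal L$ and $a\in\mathbb N_0$, run Algorithm 1 with constant width $2^a$ on $\Gamma(\ell,T)$, where $\ell_i=l$ on $J$ and $\ell_i=l'$ elsewhere. Its share is $\frac13 4^{-d}\omega(l)\omega(l')\omega(a)$.
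2. For all $m'\in[d]$ and $k\in\mathbb N_0$, run $\mathrm{Sweep}(m',k)$ with share $\omega(k)/(3d)$.
3. For each $m'\in[d]$, run $\mathrm{Sweep}(m',0),\mathrm{Sweep}(m',1),\dots$ consecutively, with total share $1/(3d)$.

Return the point with the largest observed value, or the origin if none was evaluated.

The shares sum to at most one. So only finitely many routines are started, and at most $n$ evaluations are made. All of them lie in $\mathcal X$.

## 4 THEORETICAL ANALYSIS

We first show that beam search can follow any tracked point of $\Phi$. We then count the near-optimal nodes of a freezing scheme and balance this count against the cost of sweeping. Full proofs are in the appendix.

### 4.1 Upper bound

**Lemma 4.1.** Suppose $\Gamma$ tracks a point of $\Phi$. Then $\Gamma_h\cap E_h\ne\emptyset$ for every $h$. Suppose also that $w_h\ge|\Gamma_h\cap E_h|$ for $h<H$, and that every observation has error at most $\nu\rho^H$. Then $\mathcal B_H$ contains a point with $f\ge f^*-\nu\rho^H$.

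*Proof sketch.* Translate the cells $\mathcal P_h^*$ along $\ker A$ to the tracked point. The translates contain a chain of good nodes, and only near-optimal nodes can outrank them. See Appendix A.1.

The next lemma is the main step. It says that freezing suitable coordinates saves a factor of three for every trisection that is skipped, whatever the conditioning of the columns of $A$.

**Lemma 4.2.** Let $\ell\in\mathcal L^d$ and $I=\{i:\ell_i<\infty\}$. Suppose some $x'\in\Phi$ satisfies $|x'_i|\le1-2b_i$ for all $i$. Then there is $T\subseteq I$ such that the columns indexed by $I\setminus T$ form a basis of the column space of $A_I$, the scheme $\Gamma=\Gamma(\ell,T)$ tracks a point of $\Phi$, and
$$|\Gamma_h\cap E_h|\le3^dN_h\prod_{i\in T}\min\{1,3^{\ell_i-k_i(h)}\}\qquad\text{for all }h. \tag{4}$$

*Proof sketch.* Choose a maximum-volume basis among the columns scaled by $\Delta_{\ell_i}$. Moves of the frozen coordinates can then be compensated without leaving $\mathcal X$. Each near-optimal node thus generates many near-optimal cells, and each cell arises at most $3^d$ times. See Appendix A.2.

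For $0<t\le1$, let $l(t)=\lceil\log_3(8d/t)\rceil\in\mathcal L$. Let $K_0=3^d(72d)^{d-m}\delta^{-j}C$.

**Corollary 4.3.** Let $f\in\mathcal F$, with $J$ as in Definition 2.3. For each choice of levels below, some scheme $\Gamma(\ell,T)$ tracks a point of $\Phi$ and satisfies the stated bound for all $h$.

(a) With level $l(\delta)$ on $J$ and $\infty$ elsewhere,
$$|\Gamma_h\cap E_h|\le K_0\,3^{(D-j)h/d}.$$

(b) If $0<t\le\tau$, then with level $l(\max\{\delta,t\})$ on $J$ and $l(t)$ elsewhere,
$$|\Gamma_h\cap E_h|\le K_0\,t^{-q}\,3^{(D-d+m)h/d}.$$

In particular, $D\ge j$, and $\tau>0$ implies $D\ge d-m$.

The bound in (b) worsens as the margin shrinks, but sweeping then becomes cheaper.

**Lemma 4.4.** Under Assumption 2.1, $\mathrm{Sweep}(m,k)$ evaluates a point with $f\ge f^*-\epsilon_k$ within its first $8^d3^{k(m-1)}(2+\tau3^k)$ evaluations. The whole sweep uses at most $8^d3^{km}$ evaluations. If $m=1$ and $\tau=0$, then $\mathrm{Sweep}(1,0)$ evaluates a maximizer.

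*Proof sketch.* Some point of $\Phi$ has at least $d-m+1$ coordinates equal to $\pm(1-\tau)$. The sweep reaches its neighborhood after about $\tau/\Delta_k$ rounds. See Appendix A.4.

**Theorem 4.5 (main theorem).** There is a constant $K$, depending only on $d,\rho,\eta,C,\delta$, such that for every $f\in\mathcal F$ and $n\ge2$, Algorithm 2 satisfies
$$
r_n\le\begin{cases}K\nu\,e^{-n/K} & \text{if }\psi=0,\\[2pt] K\nu\left(\dfrac{\log^5n}{n}\right)^{s/\psi} & \text{if }\psi>0.\end{cases}
$$
Under Assumption 2.1 alone, it also satisfies $r_n\le K'\nu\,n^{-s/m}$, where $K'$ depends only on $d$ and $\rho$.

*Proof sketch.* Regime I uses Corollary 4.3(a). In regime II the margin is zero, so sweeping suffices. In regime III, the costs of freezing and sweeping balance at margin $3^{-\theta k}$. See Appendix A.5.

For an interior maximizer, $\psi=D-(d-m)$. Since $D\le d$, we have $\psi\le Dm/d$. Therefore, when $\eta>\eta_0=(d-m)/s$,
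$$\frac s\psi=\frac1{\eta-\eta_0}\ \ge\ \frac{d/m}{\eta}\ \ge\ \frac\beta\eta .$$
The first inequality is strict if $D<d$, and the second is strict if $m\ge2$. So the exponent improves on $\beta/\eta$ except when $m=1$ and $D=d$, where the two agree. For instance, with $d=100$, $m=2$, $s=1$ and $\eta=99$, it rises from about $0.34$ to $1$.

### 4.2 Lower bound

**Theorem 4.6.** Fix $d,m,\nu,\rho,\eta,j$ with $j\le D\le d$ and $\psi>0$. There are constants $C_0,c>0$ and a matrix $A$ such that the following holds for all $C\ge C_0$, $\delta\in(0,1]$ and $n\ge1$. Every randomized algorithm has
$$\mathbb E\,r_n\ge c\,n^{-s/\psi}$$
on some $f\in\mathcal F$ with matrix $A$. This holds even if the algorithm knows $A$ and all class parameters, and may query and return any point of $\mathbb R^d$. With independent $N(0,\sigma^2)$ noise, $\sigma>0$, the bound becomes $c_\sigma n^{-s/(2s+\psi)}$ for some $c_\sigma>0$.

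The hard functions take values in $[f^*-\nu,f^*]$ on all of $\mathbb R^d$. They are uniformly Lipschitz if $s\ge1$, and they have $\|x^*\|_\infty\le1/2$ if $j=d-m$.

*Proof sketch.* Fibers near a facet of $A\mathcal X$ are small. Many candidate peaks can therefore be placed there while creating few near-optimal cells. See Appendix A.6.

Thus the minimax regret over $\mathcal F$ is $\tilde\Theta(n^{-s/\psi})$. If the class parameters are known, the logarithms can be removed, except possibly in regime III with $D=d-m$ (Appendix A.5).

**Consequence for the earlier bound.** Take $d=3$, $m=2$, $s=\eta=1$ and $j=0$. Then $\psi=1$, so every algorithm has regret $\Omega(1/n)$ on a uniformly bounded, uniformly Lipschitz family. Yet $\beta/\eta=4/3$. The constants in Theorem 4.8 of Sunkara and Tripathy stay bounded on this family when the subspace estimate is exact. That theorem therefore cannot hold for all multi-index functions as stated. The proof of their Lemma 4.3 counts cells along a fiber as if the fiber crossed the whole box, which fails near the boundary.

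### 4.3 Noise and the dependence on $d$

For noisy evaluations, let $L=\lceil\log_2n\rceil$. For each $b=0,\dots,L-1$, run Algorithm 2 with budget $\lfloor n/(2L2^b)\rfloor$, replacing each evaluation by the average of $2^b$ fresh observations. Then observe each of the $L$ outputs $\lfloor n/(2L)\rfloor$ more times, and return the one with the best average.

**Theorem 4.7.** Suppose the noise is conditionally centered and $\sigma$-sub-Gaussian. Without knowing $\sigma$, this procedure has $\mathbb E\,r_n=\tilde O(n^{-s/(2s+\psi)})$ uniformly over $\mathcal F$.

The constants above are at least exponential in $d$, and some exponential cost is unavoidable. The $2^d$ ridge functions $(\xi^\top x-d+1)_+$, $\xi\in\{\pm1\}^d$, are positive on disjoint subsets of $\mathcal X$. Finding a positive value therefore takes order $2^d$ feasible queries (compare Fornasier et al., 2012).

This cost disappears for central maximizers. Define a *random slice* by drawing a uniform $m$-subset $S\subseteq[d]$ and fixing the other coordinates at independent uniform values $y_i\in[-1,1]$. Its scheme has $\Gamma_{i,k}=G_k$ for $i\in S$ and $\Gamma_{i,k}=\{y_i\}$ otherwise.

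**Theorem 4.8.** Let Assumptions 2.1 and 2.2 hold. Let $x\in\Phi\cap(-1,1)^d$ and $\Lambda\ge\prod_i(1-x_i^2)^{-2}$. A random slice meets $\Phi$ with probability at least $p_0=\big(3^m\binom dm\Lambda\big)^{-1}$. Given $m,C,D,\Lambda$ and $k\ge1$, a beam search over random slices has regret at most $\epsilon_k$ with probability at least $2/3$, using at most
$$200\cdot18^m\binom dm d^2k^2\,C\Lambda\,3^{(D-d+m)k}$$
noiseless evaluations in $\mathcal X$.

If $\|x\|_\infty\le1/2$, one can take $\Lambda=e^{3\|x\|_2^2}$. For fixed $m$, the factor multiplying $C$ is then polynomial in $d$ whenever $\|x\|_2^2=O(\log d)$.

## 5 DISCUSSION AND CONCLUSION

We have determined how much multi-index structure helps optimistic optimization on a box. For an interior maximizer, it removes exactly $d-m$ from the counting exponent $D$. Near the boundary, the gain is given by (3) and can be zero. Knowing the subspace does not improve the polynomial exponent in any regime.

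The results are theoretical, and we report no experiments. Algorithm 2 enumerates subsets of coordinates, so its guarantee is useful only for budgets at least exponential in $d$. Theorem 4.8 avoids this for central maximizers, but it takes problem parameters as input. We have not optimized the logarithmic factors, or the constant in the exponential rate when $\psi=0$. Domains with curved boundary remain open, since Lemma 4.4 relies on the faces of the box.

## A Proofs

### A.1 Proof of Lemma 4.1

Let $x\in\Phi$ be tracked, and put $v=x-x^*\in\ker A$. Write
$$\mathcal P_h^*+v=\prod_iI_{i,k_i(h)},$$
where $I_{i,0}\supseteq I_{i,1}\supseteq\cdots$ are closed intervals containing $x_i$, and $I_{i,k}$ has length $\Delta_k$. Choose $p_{i,k}\in I_{i,k}\cap\Gamma_{i,k}$, and set $p^h=(p_{i,k_i(h)})_i\in\Gamma_h$.

Since $p^h-v\in\mathcal P_h^*$,
$$f(p^h)=f(p^h-v)\ge f^*-\nu\rho^h.$$
This proves the first claim. Both $p_{i,k}$ and $p_{i,k+1}$ lie in $I_{i,k}$, so $p^{h+1}$ is a child of $p^h$.

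We have $p^0\in\mathcal B_0$. Suppose $p^h\in\mathcal B_h$ with $h<H$. Any node whose observed value is at least that of $p^h$ has true value at least $f^*-\nu\rho^h-2\nu\rho^H$, so it lies in $E_h$. There are at most $w_h$ such nodes, including $p^h$. Hence $p^h$ is kept however ties are broken, and $p^{h+1}\in\mathcal B_{h+1}$. By induction, $p^H\in\mathcal B_H$. ∎

### A.2 Proof of Lemma 4.2

**Choice of $T$.** Among the vectors $\Delta_{\ell_i}A_i$, $i\in I$, choose a basis of their span with the largest volume. Let $S$ be its index set, which is empty if the span is zero. Put $T=I\setminus S$. For $i\in T$, write
$$\Delta_{\ell_i}A_i=\sum_{a\in S}c_{ia}\Delta_{\ell_a}A_a.$$
Replacing basis vector $a$ by vector $i$ multiplies the volume by $|c_{ia}|$, so $|c_{ia}|\le1$. The vector
$$v^i=e_i-\sum_{a\in S}c_{ia}\frac{\Delta_{\ell_a}}{\Delta_{\ell_i}}e_a$$
lies in $\ker A$. For $y\in\mathbb R^T$, put $V(y)=\sum_{i\in T}y_iv^i$. If $|y_i|\le\Delta_{\ell_i}$ for all $i\in T$, then
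$$AV(y)=0,\qquad V(y)_T=y,\qquad |V(y)_a|\le b_a\quad\text{for }a\notin T. \tag{5}$$
For $a\notin I$, both sides of the last inequality are zero.

**Tracking.** Choose $y$ so that $x'_i+y_i$ is a point of $G_{\ell_i}$ nearest to $x'_i$, for each $i\in T$. Let $x=x'+V(y)$. By (5), $x_i\in G_{\ell_i}$ for $i\in T$, $|x_a|\le1-b_a$ for $a\notin T$, and $x\in\Phi$.

If $i\in T$ and $k\ge\ell_i$, then $x_i\in\Gamma_{i,k}$. In every other case, $\Gamma_{i,k}$ is $G_k$ clipped to an interval $W\ni x_i$, possibly $W=[-1,1]$. A closed interval of length $\Delta_k$ containing $x_i$ either contains an endpoint of $W$, or lies inside $W$ and contains a point of $G_k$. In both cases it meets $\Gamma_{i,k}$. So $x$ is tracked.

**Counting.** Fix $h$ and write $k_i=k_i(h)$. For each $p\in\Gamma_h\cap E_h$, choose a box $R(p)=\prod_{i\in T}R_i$, where $R_i$ is an interval of level $\min\{k_i,\ell_i\}$ with endpoint $p_i$. This box splits into
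$$M=\prod_{i\in T}\max\{1,3^{k_i-\ell_i}\}$$
boxes $U$ whose $i$th side has level $k_i$.

For each such $U$, let $u$ be the point of $U$ nearest to $p_T$. Then $u_i=p_i$ if $k_i\le\ell_i$, and $|u_i-p_i|\le\Delta_{\ell_i}$ otherwise. Also $|p_a|\le1-b_a$ for $a\notin T$. By (5), the point $p+V(u-p_T)$ lies in $\mathcal X$ and has the same value as $p$. So it lies in $E_h$, and it belongs to a depth-$h$ cell of the form $U\times U'$. Assign one such cell to the pair $(p,U)$.

Now fix a cell $U\times U'$ and count the pairs assigned to it.

- The box $U$ determines $R(p)$, and $p_T$ is one of its $2^{|T|}$ corners.
- Once $p_T$ is chosen, $V(u-p_T)$ is determined. Each $p_a$ with $a\notin T$ must then lie in a given closed interval of length $\Delta_{k_a}$.
- Such an interval contains at most three points of $\Gamma_{a,k_a}$. Four points would have to be both clipped values and two grid points strictly between them, which needs a longer interval.

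Each cell thus receives at most $3^d$ pairs. Hence $M|\Gamma_h\cap E_h|\le3^dN_h$, which is (4). ∎

### A.3 Proof of Corollary 4.3

If $\ell_i=l(t)$, then the definition of $l(t)$ and (1) give
$$2b_i\le t/2,\qquad 3^{\ell_i-k_i(h)}\le(72d/t)\,3^{-h/d}. \tag{6}$$
In both parts $J\subseteq I$. The columns indexed by $J\setminus T$ are independent, so $|T\cap J|\ge|J|-\operatorname{rank}A_J\ge j$.

(a) Apply Lemma 4.2 with $x'=x^\circ$. In (4), bound $j$ of the factors by $(72d/\delta)3^{-h/d}$ and the rest by one. Then use $N_h\le C3^{Dh/d}$.

(b) Let $x'$ be the midpoint of $x^\circ$ and a point of $\Phi$ with norm $1-\tau$. Then $1-|x'_i|\ge t/2$ for all $i$, and $1-|x'_i|\ge\max\{\delta,t\}/2$ for $i\in J$. So Lemma 4.2 applies with $I=[d]$ and $|T|=d-m$. Bound $j$ factors indexed by $T\cap J$ by $(72d/\delta)3^{-h/d}$, and the other $q$ factors by $(72d/t)3^{-h/d}$.

By Lemma 4.1, both bounds are at least one for every $h$. Letting $h\to\infty$ gives the final assertions. ∎

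### A.4 Proof of Lemma 4.4

Let $\lambda=1-\tau$, and let $x$ be a vertex of the nonempty polytope $\{x:Ax=Ax^*,\ \|x\|_\infty\le\lambda\}$. Put $F=\{i:|x_i|<\lambda\}$. The columns of $A_F$ are independent, since otherwise $x$ could be moved both ways along a kernel vector supported on $F$.

Suppose $|F|=m$. Then $\lambda>0$ and $A_F$ is invertible. We could shrink all coordinates outside $F$ slightly and compensate inside $F$. This would give a point of $\Phi$ with norm below $\lambda$, a contradiction. Hence $|F|\le m-1$. If $m=1$ and $\tau=0$, then $x$ is a vertex of $\mathcal X$, and $\mathrm{Sweep}(1,0)$ evaluates it.

Each side of the cube $\mathcal P^*_{kd}+x-x^*$ has length $\Delta_k$ and meets $[-1,1]$. So the cube contains a point $p\in G_k^d$. This point satisfies $f(p)\ge f^*-\epsilon_k$ and $\|p-x\|_\infty\le\Delta_k$.

Let $\mu=\min_{i\notin F}|p_i|$. Then $\mu\ge\lambda-\Delta_k$, and $|p_i|\in[\mu,\mu+2\Delta_k]$ for all $i\notin F$. So $p$ is evaluated in round $\mu$, which is among the first $2+\tau/\Delta_k$ rounds.

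To bound the size of a round, choose $m-1$ unrestricted coordinates. Each remaining coordinate has at most six possible values. A round therefore contains at most
$$\binom d{m-1}6^{d-m+1}(2\cdot3^k)^{m-1}\le8^d3^{k(m-1)}$$
points. There are $(3^k+1)/2\le3^k$ rounds in total. ∎

### A.5 Proof of Theorem 4.5

Constants here depend only on $d,\rho,\eta,C,\delta$. For a sufficiently large $K_1$, let
$$B(k)=\begin{cases}\lceil K_1(k+1)\rceil & \text{if }\psi=0,\\ \lceil K_1(k+1)^53^{\psi k}\rceil & \text{if }\psi>0.\end{cases}$$

**Claim.** If $n\ge B(k)$ and all observation errors are at most $\epsilon_k$, then Algorithm 2 evaluates a point with $f\ge f^*-\epsilon_k$.

Let $2^a$ be the least power of two that is at least $K_03^{\psi k}$. A beam of this width completes depth $kd$ within
$$2^d+9kd\,2^a=O\big((k+1)3^{\psi k}\big)$$
evaluations. Also $1/\omega(a)=O((1+\psi k)^2)$.

*Regime I.* The scheme of Corollary 4.3(a) has $|\Gamma_h\cap E_h|\le2^a$ for $h\le kd$. Its levels do not depend on $k$, so its share is $\Omega((1+\psi k)^{-2})$. Lemma 4.1 with $H=kd$ proves the claim.

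*Regime II.* Corollary 4.3 gives $\tau=0$. If $m\ge2$, then by Lemma 4.4, $\mathrm{Sweep}(m,k)$ succeeds within $O(3^{\psi k})$ evaluations, and its share is $\Omega((k+1)^{-2})$. If $m=1$, step 3 of Algorithm 2 evaluates a maximizer as soon as $n\ge3d\,2^d$.

*Regime III.* By (2), $0\le\theta<1$, so $\psi>0$. Let $t=3^{-\theta k}$.

If $\tau<t$, then $\mathrm{Sweep}(m,k)$ succeeds within
$$8^d3^{k(m-1)}(2+3^{(1-\theta)k})\le3\cdot8^d3^{\psi k}$$
evaluations. Its share is $\Omega((k+1)^{-2})$.

If $\tau\ge t$, use the scheme of Corollary 4.3(b). Since $D\ge d-m$ and $d-D=(q+1)\theta$, for $h\le kd$ we have
$$|\Gamma_h\cap E_h|\le K_0\,3^{k(q\theta+D-d+m)}=K_0\,3^{\psi k}.$$
The two levels are $O(1)$ and $O(k+1)$, so the share is $\Omega((k+1)^{-4})$. Lemma 4.1 completes the proof of the claim.

**Regret bounds.** Assumption 2.1 at depth zero gives $r_n\le\nu$, which covers $n<B(0)$. Otherwise, take the largest $k$ with $B(k)\le n$. With exact observations, the claim gives $r_n\le\nu3^{-sk}$. If $\psi=0$, then $k+1=\Omega(n)$. If $\psi>0$, then $k=O(\log n)$, and $B(k+1)>n$ gives $3^{\psi k}=\Omega(n/\log^5n)$. This proves the two displayed bounds.

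For the last assertion, the consecutive sweeps with $m'=m$ complete level $k$ within $2\cdot8^d3^{km}$ evaluations. So $r_n\le\epsilon_k$ whenever $n\ge6d\,8^d3^{km}$. This gives $r_n\le K'\nu n^{-s/m}$. ∎

**Known parameters.** Suppose the class parameters are known and $\psi>0$. For a target $k$, run only the routines used above for the relevant regime, trying all $4^d$ pairs $(J,T)$ and stopping the sweep at its stated cost. Set each $w_h$ to the bound in Corollary 4.3, rounded up. These bounds grow geometrically in $h$, except in regime III with $D=d-m$. Outside that case the total cost is $O(3^{\psi k})$, which gives $r_n=O(n^{-s/\psi})$.

### A.6 Proof of Theorem 4.6

Distances are in $\ell_\infty$. The symbol $\lesssim$ hides constants depending only on $d,\rho,\eta$.

**The functions.** Write $x=(u,y,v)\in\mathbb R^{m-1}\times\mathbb R^{q+1}\times\mathbb R^j$, and let
$$Ax=\Big(u,\ \frac{\sum_iy_i}{\sqrt{q+1}}\Big),\qquad z(x)=\begin{cases}\big(u,\sum_i(1-y_i)\big)&\text{if }q\ge1,\\ (u,y_1)&\text{if }q=0.\end{cases}$$
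The rows of $A$ are orthonormal. The map $z$ is $d$-Lipschitz and depends on $x$ only through $Ax$.

Let $0<r\le1/4$ and $0\le t\le1/2$. Let $Y\subseteq[0,1/2]^{m-1}\times[0,t]$ be a finite set with pairwise distances at least $2r$. For $\xi\in Y$, define
$$\bar\phi(z)=\min\big\{1,\max\{r,\operatorname{dist}(z,Y)\}\big\},\qquad \phi_\xi(z)=\min\{\bar\phi(z),\|z-\xi\|\}.$$
With $\kappa=\nu(6d)^{-s}$, put
$$\bar f(x)=-\kappa\,\bar\phi(z(x))^s,\qquad f_\xi(x)=-\kappa\,\phi_\xi(z(x))^s.$$
These functions take values in $[-\nu,0]$, and they are uniformly Lipschitz if $s\ge1$. The sets $B_\xi=\{x:\|z(x)-\xi\|<r\}$ are disjoint, and
$$f_\xi=\bar f\le-\kappa r^s\ \text{ outside }B_\xi,\qquad |f_\xi-\bar f|\le\kappa r^s\ \text{ on }B_\xi. \tag{7}$$

There is $x^*\in\mathcal X$ with $z(x^*)=\xi$ and $v=0$. It maximizes $f_\xi$, with value zero. If $q=0$, then $\|x^*\|\le1/2$. Taking $J$ to be the $v$-coordinates gives $(j,\delta)$-slack for every $\delta\le1$. By (1), points of $\mathcal P_h^*$ are within $6\cdot3^{-h/d}$ of $x^*$. So on that cell,
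$$f_\xi\ge-\kappa(6d\,3^{-h/d})^s=-\nu\rho^h,$$
and Assumption 2.1 holds.

**Counting cells.** We have $E_h=\{x\in\mathcal X:\phi_\xi(z(x))\le R\}$, where $R=6d\,3^{1/s}3^{-h/d}$. If $R\ge1$, then $N_h\le3^h\lesssim1$. To verify Assumption 2.2, it remains to show $N_h\lesssim R^{-D}$ for $R<1$.

For $R\ge r$, let $M(R)$ be the least number of radius-$R$ balls centered in $Y$ that cover $Y$. For $R<r$, put $M(R)=1$, and note that $\phi_\xi(z)\le R$ then forces $\|z-\xi\|\le R$. In both cases, $z(E_h)$ is covered by $M(R)$ balls of radius $2R$ centered in $Y$.

All sides of depth-$h$ cells are comparable to $R$. Consider the cells that meet the preimage of one such ball.

- The $u$-sides have $O(1)$ choices, and the $v$-sides have $O(R^{-j})$ choices.
- If $q\ge1$, every $y_i$ lies in $[1-t-2R,1]$. So the sides for $y_2,\dots,y_{q+1}$ have $O((1+t/R)^q)$ choices.
- Given these sides, $y_1$ lies in an interval of length $O(R)$, which leaves $O(1)$ choices.

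Hence
$$N_h\lesssim M(R)\,(1+t/R)^q\,R^{-j}. \tag{8}$$

*Choice of $Y$ when $0<\psi\le m-1$.* This is regime I or II, so $\psi+j\le D$. Let $\lambda=2^{-(m-1)/\psi}\le1/2$. For an integer $b\ge1$, take $t=0$, $r=\lambda^b/4$ and
$$Y=\Big\{\tfrac12\sum_{i=1}^b\zeta_i\lambda^i:\zeta_i\in\{0,1\}\Big\}^{m-1}\times\{0\}.$$
Two sums that first differ in digit $i$ are at distance at least $\frac12(\lambda^i-\sum_{i<i'\le b}\lambda^{i'})\ge\lambda^b/2=2r$. Also $|Y|=2^{b(m-1)}=(4r)^{-\psi}$.

Let $i$ be the least integer with $\lambda^i\le R$. Grouping points by their first $\min\{i,b\}$ digits gives $M(R)\le2^{i(m-1)}\le(\lambda R)^{-\psi}$. Then (8) gives $N_h\lesssim R^{-\psi-j}\le R^{-D}$.

*Choice of $Y$ when $\psi>m-1$.* This is regime III, or regime I with $q=0$. In both cases $\psi=m-\theta$, $0\le\theta<1$ and $D\ge d-m$. For any $r\le1/4$, take $t=r^\theta/2$ and
$$Y=2r\mathbb Z^m\cap\big([0,1/2]^{m-1}\times[0,t]\big).$$
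Then $|Y|\ge4^{-m}r^{-\psi}$.

For $r\le R<1$, we have $M(R)\lesssim R^{1-m}(1+t/R)$ and $1+t/R\le2R^{\theta-1}$. By (8) and (2),
$$N_h\lesssim R^{-(m-1)-(q+1)(1-\theta)-j}=R^{-D}.$$
For $R<r$, (8) gives $N_h\lesssim R^{-q-j}=R^{-(d-m)}\le R^{-D}$.

In both constructions, $|Y|\ge4^{-m}r^{-\psi}$, and every $f_\xi$ belongs to $\mathcal F$ once $C\ge C_0$. The constant $C_0$ does not depend on $r$. The permitted values of $r$ include a geometric sequence tending to zero.

**Exact evaluations.** Choose a permitted $r$ of order $n^{-1/\psi}$ with $|Y|\ge2(n+1)$. Fix the algorithm's random seed and run it on $\bar f$. Its queries and its output meet at most $n+1$ of the sets $B_\xi$. For every other $\xi$, the run on $f_\xi$ is identical and has regret at least $\kappa r^s$, by (7). Averaging over the seed and a uniform $\xi\in Y$ gives expected regret at least $\kappa r^s/2$.

**Gaussian noise.** Choose a permitted $r$ of order $n^{-1/(2s+\psi)}$ with
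$$|Y|\ge4\max\{1,\ n\kappa^2r^{2s}/\sigma^2\}.$$
Let $\bar P$ and $P_\xi$ be the laws of the run under $\bar f$ and $f_\xi$. Let $n_\xi$ count the queries in $B_\xi$, so that $\sum_\xi n_\xi\le n$. The chain rule for relative entropy and (7) give
$$\mathrm{KL}(\bar P\|P_\xi)\le\frac{\kappa^2r^{2s}}{2\sigma^2}\,\mathbb E_{\bar P}\,n_\xi.$$
By Pinsker's inequality and concavity of the square root,
$$\frac1{|Y|}\sum_\xi P_\xi(\hat x\in B_\xi)\le\frac1{|Y|}+\sqrt{\frac{n\kappa^2r^{2s}}{4\sigma^2|Y|}}\le\frac12.$$
The average regret is again at least $\kappa r^s/2$. ∎

### A.7 Proof of Theorem 4.7

Since $r_n\le\nu$, we may assume $n$ is large. Put $\gamma=2\sigma^2\log(2n^2)$. The procedure forms at most $n$ averages, each from fresh observations. By the sub-Gaussian tail bound and a union bound, with probability at least $1-1/n$, every average of $R$ observations has error at most $\sqrt{\gamma/R}$.

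Let $R_k$ be the least power of two that is at least $\max\{1,\gamma/\epsilon_k^2\}$. Take the largest $k$ with $2LR_kB(k)\le n$, where $B(k)$ is defined in Appendix A.5. One of the runs has $2^b=R_k$. Its budget is at least $B(k)$, and on the event above its errors are at most $\epsilon_k$.

By the claim in Appendix A.5, this run evaluates a point with $f\ge f^*-\epsilon_k$. Its output therefore has regret at most $3\epsilon_k$. After the final comparison,
$$\mathbb E\,r_n\le3\epsilon_k+2\sqrt{\frac{\gamma}{\lfloor n/(2L)\rfloor}}+\frac\nu n.$$
We have $k=O(\log n)$, and maximality of $k$ gives $3^{(2s+\psi)k}=\tilde\Omega(n)$. So $\epsilon_k=\tilde O(n^{-s/(2s+\psi)})$. The other terms are $\tilde O(n^{-1/2})$, and $s/(2s+\psi)\le1/2$. ∎

### A.8 Proof of Theorem 4.8

**Volume of the fiber.** Let $U$ be uniform on $\mathcal X$. Since $A$ has orthonormal rows, $AU$ has density
$$\pi(z)=2^{-d}\operatorname{vol}_{d-m}\{x'\in\mathcal X:Ax'=z\}.$$
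The volumes of parallel sections of a convex body are log-concave by the Brunn–Minkowski inequality, so $\pi$ is log-concave.

We construct a random $X\in\mathcal X$ with independent coordinates and mean $x$. If $x_i=a\ge0$, let $X_i=2W-1$, where $W$ has density $bw^{b-1}$ on $[0,1]$ and $b=(1+a)/(1-a)$. If $x_i<0$, use $a=|x_i|$ and reflect. Then $\mathbb EX_i=x_i$. The relative entropy of $X_i$ with respect to the uniform law is
$$\log\frac{1+a}{1-a}-\frac{2a}{1+a}=\int_0^a\frac{4u\,du}{(1-u)(1+u)^2}\le-2\log(1-a^2).$$

Let $\pi'$ be the density of $AX$. Relative entropy is additive over independent coordinates and does not increase under maps, so $\mathrm{KL}(\pi'\|\pi)\le\log\Lambda$. The covariance of $AX$ is at most $I_m$. Gaussians maximize entropy for a given covariance, so the differential entropy satisfies $\mathsf h(\pi')\le\frac m2\log(2\boldsymbol\pi e)\le m\log6$, where $\boldsymbol\pi=3.14\ldots$ Jensen's inequality now gives
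$$\log\pi(Ax)\ge\mathbb E\log\pi(AX)=-\mathsf h(\pi')-\mathrm{KL}(\pi'\|\pi)\ge-\log(6^m\Lambda).$$
Thus $\operatorname{vol}_{d-m}\Phi\ge2^d/(6^m\Lambda)$.

**Probability of meeting the fiber.** Let $\Phi_S$ be the projection of $\Phi$ onto the coordinates outside $S$. By the Cauchy–Binet formula,
$$\sum_{|S|=m}(\operatorname{vol}_{d-m}\Phi_S)^2=(\operatorname{vol}_{d-m}\Phi)^2.$$
Hence a random slice meets $\Phi$ with probability
$$\binom dm^{-1}\sum_{|S|=m}\frac{\operatorname{vol}_{d-m}\Phi_S}{2^{d-m}}\ge\binom dm^{-1}\frac{\operatorname{vol}_{d-m}\Phi}{2^{d-m}}\ge p_0.$$

**The search.** Draw $M=\lceil2/p_0\rceil\le3/p_0$ independent slices. With probability at least $1-e^{-2}>5/6$, one of them meets $\Phi$, and its scheme tracks the point of intersection.

Given $S$, a fixed depth-$h$ cell meets the slice with probability
$$\prod_{i\notin S}3^{-k_i(h)}=3^{-h+\sum_{i\in S}k_i(h)}\le3^{m-(d-m)h/d},$$
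by (1). A cell contains at most $2^m$ nodes of the slice. So each slice satisfies
$$\mathbb E|\Gamma_h\cap E_h|\le6^mC\,3^{(D-d+m)h/d}.$$

Here $\tau>0$, so $D\ge d-m$ by Corollary 4.3. Put $H=kd$ and $V=HM6^mC3^{(D-d+m)k}$. By Markov's inequality, with probability at least $5/6$, the sum of $|\Gamma_h\cap E_h|$ over all slices and all $h<H$ is at most $w=\lceil6V\rceil\le7V$.

Run Algorithm 1 to depth $H$ on all slices together, with one common beam of width $w$. Nodes of different slices are kept distinct and ranked jointly, and children stay in their own slice. Return the best point evaluated.

With probability at least $2/3$, both events above hold. The induction in Appendix A.1 then applies to the slice that meets $\Phi$, because at each depth at most $w$ nodes from all slices lie in $E_h$. So the regret is at most $\epsilon_k$. The number of evaluations is at most
$$2^mM+9wH\le64HV\le192\cdot18^m\binom dm d^2k^2\,C\Lambda\,3^{(D-d+m)k}.\qquad∎$$
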